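\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Convergence of the restarted global rational Arnoldi method\\ with adaptive poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifted systems $(A-\sigma I)X=B$, $\sigma\in\Sigma$, and expressions $f(A)B$ can be treated with a fixed number of basis blocks by restarting a Galerkin Krylov method. For non-Hermitian $A$, restarted methods with fixed poles may diverge. We study the restarted global rational Arnoldi method whose poles are placed where the current residual is largest. We prove that it converges geometrically for every matrix and every restart length, provided that $\Sigma$ is a continuum disjoint from the numerical range of $A$. Next, let $\Sigma$ be the negative axis and let the numerical range lie in a fixed sector of half-angle less than $\pi/2$ around the positive axis. For every fixed restart length $d\ge2$, with one repeated pole per cycle, the tolerance $\varepsilon$ is then reached within $\log(1/\varepsilon)$ cycles, up to a factor polylogarithmic in the condition number $\kappa$ and in $\log(1/\varepsilon)$. Finally, on the negative axis, $O(\log\kappa\,\log(\kappa/\varepsilon))$ solves suffice for Hermitian positive definite matrices with any fixed restart length, and for sectorial matrices with a restart length of order $\log\kappa$. This last result also covers extended-rational cycles. All results are for exact arithmetic.
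\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ and $B\in\C^{n\times p}$. We consider the family of linear systems
\begin{equation}\label{SL}
(A-\sigma I)X(\sigma)=B,\qquad \sigma\in\Sigma .
\end{equation}
Such families arise in frequency response problems and, through Cauchy and Stieltjes integrals, in the evaluation of $f(A)B$. When \eqref{SL} is projected onto a Krylov subspace with a Galerkin condition, all residuals are multiples of one block. The process can therefore be restarted for all shifts at once \cite{Sim03,EE}, which keeps the size of the basis fixed.

For polynomial subspaces the price of restarting is well documented. Eiermann and Ernst \cite{EE} proved convergence for entire functions of order one. Frommer, G\"uttel and Schweitzer \cite{FGS} proved it for Stieltjes functions of Hermitian positive definite matrices. For a fixed restart length, their bound on the number of cycles is proportional to the condition number $\kappa$. They also showed that the method can diverge for a positive real matrix, and they restored convergence by replacing the Galerkin condition with a harmonic one. See \cite{GLN} for recent variants.

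Rational subspaces behave much better when they are not restarted. For Hermitian positive definite matrices, well-chosen poles lead to a logarithmic dependence on $\kappa$ \cite{DKZ,Gut}. Rational interpolation with prescribed nodes needs little memory, but it requires an enclosure of the spectrum \cite{Gut}. Druskin, Lieberman and Zaslavsky \cite{DLZ} proposed instead to place each new pole where the residual is largest; see also \cite{DS,AP}. Simoncini \cite{Sim10} applied extended Krylov subspaces to \eqref{SL}. Bentbib, El Ghomari and Jbilou \cite{BEJ} combined adaptive poles with restarting in their global extended-rational Arnoldi method. On nonsymmetric convection--diffusion problems they observed very few cycles, independently of the mesh. We know of no theorem showing that a restarted method with adaptive poles converges, or that it keeps the weak dependence on $\kappa$.

This paper proves results of both kinds. The poles maximize the true residual, including the scalar factor inherited from earlier cycles, and no spectral information is used.
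\begin{enumerate}
\item If $\Sigma$ is a continuum disjoint from the numerical range and all poles are adaptive, the method converges geometrically for every matrix and every restart length (Theorem~\ref{T1}).
\item If $A$ is sectorial, $\Sigma=[-\infty,0]$, and each cycle repeats one adaptive pole $d\ge2$ times, the number of cycles is polylogarithmic in $\kappa$ (Theorem~\ref{T2}). The restart length does not have to grow with $\kappa$ or with the angle of the sector. The exponent of the logarithm in our bound is large.
\item In the same setting, $O(\log\kappa\,\log(\kappa/\varepsilon))$ solves with the adaptive pole suffice if $A$ is Hermitian, or if that pole is repeated on the order of $\log\kappa$ times (Theorem~\ref{T3}). Here any number of polynomial steps may be added, as in \cite{BEJ}.
\end{enumerate}

The first result comes from an energy argument. Wherever the Ritz values fall, the adaptive poles follow their balayage onto $\Sigma$. The idea descends from the theory of Leja and Leja--Bagby points \cite{Bag,ST} and resembles kernel herding \cite{CWS}. The difference is that the external field here is uncontrolled and changes in every cycle. The second result combines this argument with a dichotomy: either a cycle is one of a small number of exceptions, or its Ritz values lie in wide spectral gaps of the residual, where the process behaves almost as in the Hermitian case. The third result is elementary and uses energy norms, as in \cite{FGS}.

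Section~2 fixes the notation and describes the process. Section~3 contains the convergence theorems for \eqref{SL}, and Section~4 applies them to matrix functions.

\section{The restarted global rational Arnoldi method}

\subsection{Preliminaries and notations}

Blocks in $\C^{n\times p}$ carry the inner product $\langle X,Y\rangle=\operatorname{trace}(Y^*X)$ and its norm. Square matrices acting on blocks carry the spectral norm. The operator $X\mapsto AX$ has the same numerical range $\W(A)$ as $A$, so none of our constants depends on $n$ or $p$. We write $A+x$ for $A+xI$. For analytic $f$ we use the inequalities of Crouzeix and Palencia \cite{CP} and of von Neumann \cite{vN}:
\begin{align}
\|f(A)\|&\le(1+\sqrt2)\max_{\W(A)}|f|,\label{CP}\\
\|f(A)\|&\le\sup_{\re z>0}|f(z)|\qquad\text{if }\W(A)\subset\{\re z>0\}.\label{vN}
\end{align}

A \emph{continuum} is a compact connected subset of the Riemann sphere with more than one point. Let $\Sigma\subset\C$ be a continuum and let $D$ be a component of its complement in the sphere. We denote by $g(\cdot,\lambda)$ the Green function of $D$, extended by zero, and by $\mu_\lambda$ the harmonic measure at $\lambda\in D$. We need the following standard facts; see \cite{ST}.
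\begin{itemize}
\item[(P1)] For finite $\lambda\in D$ and all $z\in\C$,
\[
\int\log|z-x|\,d\mu_\lambda(x)=\log|z-\lambda|+g(z,\lambda)-g(\infty,\lambda).
\]
\item[(P2)] Put $[\nu,\nu']=\iint\log|x-y|\,d\nu(x)\,d\nu'(y)$. Then $[\nu,\nu]\le0$ for every compactly supported signed measure $\nu$ of finite energy and total mass zero.
\item[(P3)] We have $\operatorname{cap}\Sigma\ge\frac14\diam\Sigma$. If $\infty\in D$, then
\[
g(z,\infty)\le\log\frac{\max_{x\in\Sigma}|z-x|}{\operatorname{cap}\Sigma},\qquad
g(z,\infty)\le\Big(\frac{\dist(z,\Sigma)}{\operatorname{cap}\Sigma}\Big)^{1/2}.
\]
\end{itemize}
The last inequality follows from Koebe's growth theorem, which gives $\dist(z,\Sigma)\ge4\operatorname{cap}(\Sigma)\sinh^2(g(z,\infty)/2)$.

\begin{definition}
The matrix $A$ is \emph{$(\tau,\kappa)$-sectorial} if, for some $a>0$ and all complex $v$,
\[
\re\langle Av,v\rangle\ge a\|v\|^2,\qquad |\im\langle Av,v\rangle|\le\tau\re\langle Av,v\rangle,\qquad\|A\|\le a\kappa .
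\]
\end{definition}

The case $\tau=0$ is that of Hermitian positive definite matrices. If discretizations of a convection--diffusion operator inherit its coercivity and continuity constants, then $\tau$ is independent of the mesh, while $\kappa$ grows. We always scale so that $a=1$, and we put $\|v\|_+^2=\re\langle Av,v\rangle$. With $H=(A+A^*)/2$ we have $A=H^{1/2}(I+iS)H^{1/2}$, where $S=S^*$ and $\|S\|\le\tau$. Hence
\begin{equation}\label{cont}
|\langle Av,y\rangle|\le\sqrt{1+\tau^2}\,\|v\|_+\|y\|_+ .
\end{equation}
The next lemma is an endpoint form, with a logarithmic loss, of Kato's comparison of fractional powers \cite{Kato}.

\begin{lemma}\label{Lkato}
If $A$ is $(\tau,\kappa)$-sectorial, then $\Lambda_0^{-1}\|v\|_+\le\|A^{1/2}v\|\le\Lambda_0\|v\|_+$ with $\Lambda_0=C(\tau)\log(3\kappa)$.
\end{lemma}

\begin{proof}
For $x>0$ let $y_x=A(A+x)^{-1}v$. Then $\|y_x\|_+^2+x\|y_x\|^2=\re\langle Av,y_x\rangle$, so \eqref{cont} gives $\|y_x\|\le C(\tau)x^{-1/2}\|v\|_+$. We also have $\|y_x\|\le\min(1,\kappa/x)\|v\|_+$. In the formula $A^{1/2}v=\pi^{-1}\int_0^\infty x^{-1/2}y_x\,dx$, use the first bound on $[1,\kappa^2]$ and the second one elsewhere. This proves the upper estimate, for $A$ and equally for $A^*$. The lower estimate follows from
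\[
\|v\|_+^2\le|\langle A^{1/2}v,(A^*)^{1/2}v\rangle|\le\Lambda_0\|A^{1/2}v\|\,\|v\|_+ .\qedhere
\]
\end{proof}

\subsection{Description of the process}

Let $\Sigma$ be a continuum disjoint from $\W(A)$. It may contain $\infty$, where residuals are understood as limits. A cycle of length $d$ starts from a block $W$ and uses poles $s_1,\dots,s_d\in\Sigma$. Let $q$ be a nonzero multiple of $\prod_{s_j\ne\infty}(z-s_j)$. The search space is
\[
\K=\{\pi(A)q(A)^{-1}W:\ \pi\text{ a polynomial},\ \deg\pi<d\}.
\]
A finite pole corresponds to a shifted solve, and an infinite pole to a product with $A$. For $d=2m$ with $m$ infinite poles, $\K$ is the global extended-rational subspace of \cite{BEJ}. The Galerkin solution of $(A-\sigma)Z=W$ is the element $Z\in\K$ whose residual is orthogonal to $\K$. It exists and is unique because $\sigma\notin\W(A)$.

If the blocks $A^jq(A)^{-1}W$, $0\le j\le d$, are linearly dependent, then $\K$ is invariant and contains $W$. In that case all systems are solved exactly and all later residuals are zero. We exclude this case from now on.

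\begin{proposition}\label{Pres}
Let $\chi(z)=\prod_{j=1}^d(z-\theta_j)$ be the characteristic polynomial of the compression of $A$ to $\K$, and put $r=\chi/q$. Then the Ritz values $\theta_j$ lie in $\W(A)$, the block $r(A)W$ is orthogonal to $\K$, and the Galerkin residual is $r(A)W/r(\sigma)$.
\end{proposition}

\begin{proof}
The space $\K$ is the polynomial Krylov space of $q(A)^{-1}W$, so the first two assertions are the usual properties of the Arnoldi process. The function $(1-r(z)/r(\sigma))/(z-\sigma)$ has the form $\pi/q$ with $\deg\pi<d$. It therefore defines an element of $\K$ with residual $r(A)W/r(\sigma)$, and this residual is orthogonal to $\K$.
\end{proof}

\begin{algo}[Restarted global rational Arnoldi method]\label{alg}
Set $X_0(\sigma)=0$, $W_0=B$ and $\beta_0=1$. For $k=0,1,\dots$, perform cycle $k+1$:
\begin{enumerate}
\item Choose the poles and build an orthonormal basis of $\K$ from $W=W_k$.
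\item Set $X_{k+1}(\sigma)=X_k(\sigma)+\beta_k(\sigma)Z(\sigma)$, where $Z(\sigma)$ is the Galerkin solution.
\item Set $W_{k+1}=r(A)W_k$ and $\beta_{k+1}=\beta_k/r$, and discard the basis.
\end{enumerate}
\end{algo}

The function $\beta_k$ is stored through its zeros and poles. By Proposition~\ref{Pres},
\[
R_k(\sigma):=B-(A-\sigma)X_k(\sigma)=\beta_k(\sigma)W_k,\qquad W_k=G_k(A)B,\qquad G_k:=1/\beta_k .
\]
We put
\[
M_k=\max_\Sigma|\beta_k|,\qquad\rho_k=\max_{\sigma\in\Sigma}\|R_k(\sigma)\|=M_k\|W_k\| ,
\]
and consider two rules for the poles of cycle $k+1$.
\begin{itemize}
\item[(S)] All poles are equal to one maximizer of $|\beta_k|$ on $\Sigma$. A cycle then needs at most one factorization.
\item[(M)] The pole $s_j$ maximizes on $\Sigma$ the residual norm that would result from ending the cycle after the poles $s_1,\dots,s_{j-1}$.
\end{itemize}
Rule (M) is the criterion of \cite{DLZ,BEJ}, applied to the residual of the restarted process. Under both rules $s_1$ maximizes $|\beta_k|$. Moreover, each $s_j$ maximizes $|\beta_kh_j|$ for some rational function $h_j$ of degree less than $d$, with zeros in $\Sigma$ and poles in $\W(A)$.

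\begin{example}
Some adaptivity is needed in the results below. Let $A$ be the real $2\times2$ rotation through $\pi/3$, let $B\ne0$ be real, and let $\Sigma=[-\infty,0]$. Take $d=1$ and the fixed pole $-2$. Every Ritz value equals $1/2$, so each cycle multiplies $\|R_k(0)\|$ by $|r(e^{i\pi/3})/r(0)|=\sqrt{12/7}>1$.
\end{example}

\section{Convergence for shifted linear systems}

\subsection{General matrices}

Let $E\supset\W(A)$ be a compact convex set disjoint from $\Sigma$, and let $D$ be the component of the complement of $\Sigma$ that contains $E$. For $\lambda\in D$ define
\[
\Omega_k(\lambda)=\int\big(\log M_k-\log|\beta_k|\big)\,d\mu_\lambda .
\]
This is a nonnegative harmonic function. It measures how far $|\beta_k|$ is from being constant on $\Sigma$.

These scalar quantities are invariant under M\"obius transformations. We may therefore study them in a coordinate in which $E\cup\Sigma$ is bounded and has diameter $1$. In this coordinate put
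\[
\Delta^{-1}=\min\{\dist(E,\Sigma),\diam\Sigma\}.
\]
The function $\beta_k$ is a constant multiple of $\prod(z-s)/(z-\theta)$, taken over the $kd$ poles and Ritz values of the first $k$ cycles. By (P1),
\begin{equation}\label{PJ}
\log|M_kG_k(\lambda)|=\Omega_k(\lambda)-\sum_\theta g(\lambda,\theta).
\end{equation}
Thus every Ritz value reduces the residual, wherever it lies in $E$, as long as $\Omega_k$ stays small.

We also note that if $h$ is rational of degree at most $d$, with zeros in $\Sigma$ and poles in $E$, then
\begin{equation}\label{osc}
\max_\Sigma\log|h|-\int\log|h|\,d\mu_\lambda\le b:=d\log(4\Delta^3),\qquad\lambda\in E .
\end{equation}
Indeed, each factor $|z-s|/|z-\theta|$ is at most $\Delta$ on $\Sigma$. By (P1) and (P3), the mean of its logarithm is at least $-\log\Delta-\log(4\Delta)$.

\begin{lemma}\label{Lherd}
Let $\Theta_{k+1}$ be the set of Ritz values of cycle $k+1$. Under rule (S) or (M), for every $K\ge1$,
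\[
\sum_{k=0}^{K-1}\ \max_{\theta\in\Theta_{k+1}}\Omega_k(\theta)\le Cd^2K\log(2K\Delta),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Associate with cycle $k$ the signed measure $\nu_k=\sum_{j=1}^d(\delta_{s_j}-\mu_{\theta_j})$. It is supported on $\Sigma$ and has mass zero. We estimate $\sum_{i<k\le K}[\nu_i,\nu_k]$ from both sides.

By (P1), the function $\int\log|z-x|\,d(\nu_1+\dots+\nu_k)(x)$ differs on $\Sigma$ from $\log|\beta_k(z)|$ by a constant. Hence, with the poles and Ritz values of cycle $k+1$,
\[
[\nu_1+\dots+\nu_k,\nu_{k+1}]=\sum_{j=1}^d\Big(\log|\beta_k(s_j)|-\int\log|\beta_k|\,d\mu_{\theta_j}\Big).
\]
Label the Ritz values so that $\Omega_k(\theta_1)$ is largest. The term $j=1$ equals $\Omega_k(\theta_1)$. For $j>1$, the value $\log|\beta_kh_j|(s_j)$ is at least the $\mu_{\theta_j}$-mean of $\log|\beta_kh_j|$, so by \eqref{osc} the $j$th term is at least $-b$. Summing over $k$ gives
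\begin{equation}\label{low}
\sum_{k=0}^{K-1}\max_{\Theta_{k+1}}\Omega_k\le\sum_{i<k\le K}[\nu_i,\nu_k]+Kdb .
\end{equation}

Let $\eta=1/(4\Delta^3K^2)$, and let a tilde denote convolution with the uniform probability measure on $|z|=\eta$. For probability measures $\mu,\mu'$ on $\Sigma$, the mean value formula for the logarithm gives
\begin{equation}\label{smooth}
[\tilde\mu,\tilde\mu']\ge[\mu,\mu'],\qquad\log\eta\le[\tilde\mu,\tilde\mu']\le\log2 .
\end{equation}
Let $s\in\Sigma$, $\theta\in E$ and $|z-s|\le2\eta$. Under $z\mapsto1/(z-\theta)$, the image of $\Sigma$ has diameter at least $1/\Delta$, and the images of $z$ and $s$ are at most $4\eta\Delta^2$ apart. By (P3), $g(z,\theta)\le4(\eta\Delta^3)^{1/2}=2/K$. Since $\log|z-\theta|$ is harmonic in this disk, (P1) yields
\[
[\tilde\delta_s,\tilde\mu_\theta]\le[\delta_s,\mu_\theta]+2/K .
\]
Together with \eqref{smooth}, this shows that
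\[
[\tilde\nu_i,\tilde\nu_k]\ge[\nu_i,\nu_k]-4d^2/K\quad(i\ne k),\qquad[\tilde\nu_k,\tilde\nu_k]\ge-2d^2\log(2/\eta).
\]
Applying (P2) to $\tilde\nu_1+\dots+\tilde\nu_K$, we obtain
\[
\sum_{i<k\le K}[\nu_i,\nu_k]\le d^2K\log(2/\eta)+2d^2K .
\]
With \eqref{low}, this proves the lemma.
\end{proof}

\begin{theorem}\label{T1}
Let $E$ be a compact convex set with more than one point, let $\Sigma$ be a continuum disjoint from $E$, and let $d\ge1$. Put $\gamma=\min_{\lambda,\theta\in E}g(\lambda,\theta)>0$. There is a constant $C=C(E,\Sigma,d)$ such that, for every $A$ with $\W(A)\subset E$ and every $B$, Algorithm~\ref{alg} with rule (S) or (M) satisfies
\[
\rho_K\le(1+\sqrt2)\exp\Big(-\gamma dK+C\sqrt{K\log(2K)}\Big)\|B\|,\qquad K\ge1 .
\]
\end{theorem}

\begin{proof}
Put $a_k=\max_E\Omega_k$. By Harnack's inequality, $a_k\le C\Omega_k(\theta)$ for all $\theta\in E$. Lemma~\ref{Lherd} therefore gives $\sum_{k<K}a_k\le CK\log(2K)$.

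We have $a_0=0$, and \eqref{osc} with $h=1/r$ gives $a_{k+1}\le a_k+b$. Hence $a_K\le bK$, and $a_{K-i}\ge a_K/2$ for $1\le i\le a_K/(2b)$. It follows that
\[
\frac{a_K}{2}\Big\lfloor\frac{a_K}{2b}\Big\rfloor\le CK\log(2K),
\]
so $a_K\le C\sqrt{K\log(2K)}$. By \eqref{PJ}, $|M_KG_K|\le\exp(a_K-\gamma dK)$ on $E$. Since $\rho_K=\|M_KG_K(A)B\|$, inequality \eqref{CP} completes the proof.
\end{proof}

\subsection{Sectorial matrices and fixed restart length}

Theorem~\ref{T1} uses nothing about the Ritz values except that they lie in $E$. For $\Sigma=[-\infty,0]$ and a $(\tau,\kappa)$-sectorial matrix, it gives a rate $\gamma$ of order $\kappa^{-1/2}$. The Galerkin condition allows us to remove the power of $\kappa$.

\begin{theorem}\label{T2}
Let $A$ be $(\tau,\kappa)$-sectorial, $\Sigma=[-\infty,0]$, $d\ge2$ and $0<\varepsilon<1$. Put $L=1+\log(1/\varepsilon)$. Then Algorithm~\ref{alg} with rule (S) satisfies $\rho_k\le\varepsilon\|B\|$ for some
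\[
k\le C(\tau,d)\,L\,\log^{50}(3\kappa L).
\]
\end{theorem}

We have not tried to optimize the exponent. The proof needs some notation and three lemmas. Suppose that $K\ge1$ and
\[
\rho_k>\varepsilon\|B\|\qquad\text{for }0\le k\le K .
\]
We have to bound $K$. Put
\[
\ell=\log(3\kappa K),\qquad\Lambda=C_1\ell,\qquad\delta=\Lambda^{-9},
\]
where $C_1=C_1(\tau,d)$ is sufficiently large. In this subsection, $C$ and $c$ are positive constants that depend only on $\tau$ and $d$, and not on $C_1$. We take
\[
E=\{z:\re z\ge1,\ |z|\le\kappa,\ |\im z|\le\tau\re z\}.
\]
The coordinate $1/(z-\frac12)$, suitably scaled, shows that Lemma~\ref{Lherd} holds with $\Delta\le8\kappa^2$.

For $x,\omega>0$ let $w_\omega(x)=\min(x/\omega,\omega/x)^{1/2}$. The map $\zeta=\sqrt z$ takes $D$ onto the right half-plane and takes $E$ into the sector $|\arg\zeta|\le\pi/4$. The formulas for the Green function and the Poisson kernel of the half-plane give, for $\lambda,\theta\in E$ and $\omega=|\theta|$,
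\begin{equation}\label{slit}
g(\lambda,\theta)\ge\tfrac14w_\omega(|\lambda|),\qquad
\Omega_k(\lambda)\le\frac{C\,\Omega_k(\theta)}{w_\omega(|\lambda|)},\qquad
d\mu_\theta(-x)\ge c\,w_\omega(x)\frac{dx}{x}.
\end{equation}

If the pole of cycle $k+1$ is $-t$, we normalize $q(z)=((z+t)/(1+t))^d$, with $q=1$ for $t=\infty$. Then $\|q(A)^{-1}\|\le1$ and $\|A-\theta_j\|\le2\kappa$. Also $|r(-x)|\ge1$ for $x\ge0$, so $M_{k+1}\le M_k$. We follow the quantities
\[
e_k(x)=\|(A+x)^{-1/2}R_k(-x)\|,\qquad x>0 .
\]
They satisfy $e_{k+1}=Fe_k$, where
\begin{equation}\label{F}
F(x)=\frac{1}{|r(-x)|}\,\frac{\|(A+x)^{-1/2}W_{k+1}\|}{\|(A+x)^{-1/2}W_k\|}\le(2\kappa)^d .
\end{equation}

We divide the cycles into \emph{windows}. Put $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $\rho_k<\rho_{k_i}/e$, if there is one. Window $i$ consists of the cycles $k_i+1,\dots,k_{i+1}$. At most $L$ windows meet the first $K$ cycles. We call cycle $k+1\le K$ \emph{exceptional} if one of the following holds:
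\begin{itemize}
\item[(a)] $k+1=k_{i+1}$ for some $i$;
\item[(b)] one of its Ritz values satisfies $\Omega_k(\theta)>\Lambda^3$;
\item[(c)] the modulus of one of its Ritz values lies in an interval $[2^j,2^{j+1})$ containing fewer than $\Lambda^{47}$ moduli of Ritz values from earlier cycles of the same window, counted with multiplicity.
\end{itemize}
The other cycles are \emph{regular}. Lemma~\ref{Lherd} bounds the number of cycles of type (b). At most $1+\log_2\kappa$ intervals occur in (c). Hence the number $N_{\rm ex}$ of exceptional cycles satisfies
\begin{equation}\label{Nex}
N_{\rm ex}\le CK\ell\Lambda^{-3}+L\Lambda^{48}.
\end{equation}

The first lemma says that the blocks of a regular cycle have almost no spectral content at the scale of any of its Ritz values.

\begin{lemma}\label{Lgap}
Let cycle $k+1$ be regular, let $\theta$ be one of its Ritz values, and put $\omega=|\theta|$ and $\psi(z)=(\omega z)^{1/2}/(z+\omega)$. Let
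\[
v=f(A)\pi(A)q(A)^{-1}W_k,
\]
where $\pi$ is a monic divisor of $\chi$ and $f$ is analytic near $E$ with $0<\max_E|f|\le\kappa^2\min_E|f|$. Then
\begin{equation}\label{gap}
\|\psi(A)v\|\le\delta\|v\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=16\Lambda^{18}$ and $\varphi(z)=\exp(-(z/\omega+\omega/z)/Q)$. Suppose that the cycle lies in window $i$. The rational function $P=M_kG_k/(M_{k_i}G_{k_i})$ has no pole in $E$, and $M_kW_k=P(A)M_{k_i}W_{k_i}$.

Let $\lambda\in E$ and $w=w_\omega(|\lambda|)$. We use \eqref{PJ}, the inequality $\Omega_{k_i}\ge0$, the estimates \eqref{slit}, and the failure of (b) and (c). They give
\[
\log|\varphi(\lambda)P(\lambda)|\le\frac{C\Lambda^3}{w}-c\Lambda^{47}w-\frac{c}{\Lambda^{18}w^2}.
\]
If $w^2\ge\Lambda^{-43}$, then $\Lambda^{47}w\ge\Lambda^4/w$. Otherwise $\Lambda^{-18}w^{-2}\ge\Lambda^{7/2}/w$. In both cases the right-hand side is at most $-\Lambda$. By \eqref{CP} and the failure of (a),
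\[
\|\varphi(A)W_k\|\le3e^{-\Lambda}\rho_{k_i}/M_k\le9e^{-\Lambda}\rho_{k+1}/M_k\le9e^{-\Lambda}\|W_{k+1}\| .
\]

Put $v_0=\pi(A)q(A)^{-1}W_k$. Then
\[
\|\varphi(A)v_0\|\le(2\kappa)^{\deg\pi}\|\varphi(A)W_k\|,\qquad\|W_{k+1}\|\le(2\kappa)^{d-\deg\pi}\|v_0\| .
\]
By \eqref{CP}, the condition number of $f(A)$ is at most $6\kappa^2$. Therefore
\[
\|\varphi(A)v\|\le54\kappa^2(2\kappa)^de^{-\Lambda}\|v\|\le\tfrac12\delta\|v\| .
\]
For $\re z>0$ and $w=w_\omega(|z|)$ we have $|\psi(z)|\le w\le1$ and $|1-\varphi(z)|\le2\min(1,Q^{-1}w^{-2})$. Thus $|\psi(1-\varphi)|\le2Q^{-1/2}=\delta/2$. Writing $\psi=\psi(1-\varphi)+\psi\varphi$ and using \eqref{vN}, we obtain \eqref{gap}.
\end{proof}

We shall apply \eqref{gap} with $f$ equal to
\[
1,\quad z^{1/2},\quad z+\omega,\quad z^{1/2}(z+\omega),\quad(z+x)^{-1/2},\quad z(z+x)^{-1/2}\qquad(x>0).
\]
All of these satisfy the hypothesis. Inequality \eqref{gap}, Lemma~\ref{Lkato} and the ratio $F$ are unchanged when $A$, $x$, $t$ and the Ritz values are divided by $\omega$. We use this in the next two proofs to assume $\omega=1$. From now on the Ritz values of a cycle are ordered so that $\omega_j=|\theta_j|$ is nondecreasing.

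\begin{lemma}\label{Lsep}
In a regular cycle, $\omega_2>\Lambda^{14}\omega_1$.
\end{lemma}

\begin{proof}
Scale so that $\omega_1=1$, and suppose that $\omega_2\le\Lambda^{14}$. Let $y=\pi(A)q(A)^{-1}W_k$ with $\pi=\chi/((z-\theta_1)(z-\theta_2))$. The block $(A-\theta_1)(A-\theta_2)y=W_{k+1}$ is orthogonal to $\operatorname{span}\{y,Ay\}\subset\K$. So the compression $T$ of $A$ to this plane has eigenvalues $\theta_1,\theta_2$.

Let $\alpha_1\le\alpha_2$ be the eigenvalues of $(T+T^*)/2$. The trace gives $\alpha_2\le2\omega_2$. The factorization preceding \eqref{cont}, applied to $T$, gives $\omega_2=|\det T|\le(1+\tau^2)\alpha_1\alpha_2$. Hence $\alpha_1\ge c$. Put $n_j=\|A^{j/2}y\|$. Applying these bounds and Lemma~\ref{Lkato} to $y$ and to $Ay$, we get
\[
n_0\le C\Lambda_0n_1\le\Lambda^8n_1,\qquad n_3\le C\Lambda_0\Lambda^7n_2\le\Lambda^8n_2 .
\]
On the other hand, $z^{1/2}=\psi(z)(z+1)$, so \eqref{gap} gives
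\[
n_1\le\delta(n_0+n_2),\qquad n_2\le\delta(n_1+n_3).
\]
Thus $n_1+n_2\le\delta(1+\Lambda^8)(n_1+n_2)$. This is impossible, because $y\ne0$ and $\delta=\Lambda^{-9}$.
\end{proof}

The next lemma shows that a regular cycle hardly amplifies any distant shift, and strongly damps the shifts lying well between its extreme Ritz moduli.

\begin{lemma}\label{LF}
Consider a regular cycle with pole $-t$. For $x>0$, put $\omega=\omega_1$ if $x\le t$, and $\omega=\omega_d$ if $x>t$. Then
\[
F(x)\le1+\Lambda\delta+\Lambda w_\omega(x).
\]
If $\omega_1\le x\le\omega_d$, then $F(x)\le\Lambda w_\omega(x)$.
\end{lemma}

\begin{proof}
Since $F(t)=0$ for finite $t>0$, we may assume $x\ne t$. Let $\theta$ be $\theta_1$ or $\theta_d$ according to the case, and scale so that $\omega=1$. Let $u=\pi(A)q(A)^{-1}W_k$ with $\pi=\chi/(z-\theta)$. Then $(A-\theta)u=W_{k+1}$ is orthogonal to $u$, so $\langle Au,u\rangle=\theta\|u\|^2$. By Lemma~\ref{Lkato}, with $\Lambda_1=C\Lambda_0$,
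\begin{equation}\label{bal}
\Lambda_1^{-1}\|u\|\le\|A^{1/2}u\|\le\Lambda_1\|u\| .
\end{equation}
Put
\[
y=(A+x)^{-1/2}u,\qquad v=(A+x)^{-1/2}W_{k+1}=(A-\theta)y,\qquad\eta=2\Lambda_1(\delta+w_1(x)).
\]
We use \eqref{vN} freely, together with the following bounds for $\re z>0$:
\[
|(z+x)^{1/2}-z^{1/2}|\le x^{1/2},\qquad|(z+x)^{1/2}-x^{1/2}|\le|z|^{1/2},\qquad|z+\bar\theta_j|\ge c(|z|+\omega_j).
\]

\emph{Step 1: $x<t$ and $x\le1$.}
We have $u=(A+1)^{-1}u+\psi(A)A^{1/2}u$. By \eqref{gap} and \eqref{bal}, the last term has norm at most $\|u\|/2$. Moreover,
\[
(A+1)^{-1}u=\psi(A)y+(A+1)^{-1}\big((A+x)^{1/2}-A^{1/2}\big)y .
\]
Hence $\|u\|\le2(\delta+x^{1/2})\|y\|$, and so
\[
\|Ay\|\le\|A^{1/2}u\|\le\eta\|y\| .
\]
If $\eta\le1/2$, it follows that $\|v\|\ge\|y\|/2$. Put $\phi_j(z)=\bar\theta_j/(z+\bar\theta_j)$. Since $\omega_j\ge1$, we have $|(1-\phi_j(z))(z-\theta)|\le C|z|$. Therefore
\begin{equation}\label{filter}
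\|v-\phi_j(A)v\|\le C\eta\|v\|,\qquad j=1,\dots,d .
\end{equation}
For $\phi=\phi_1\cdots\phi_d$ and $\re z>0$,
\[
\Big|\phi(z)\frac{r(z)}{r(-x)}\Big|=\prod_{j=1}^d\Big|\frac{z-\theta_j}{z+\bar\theta_j}\Big|\,\frac{|\theta_j|}{|x+\theta_j|}\,\frac{t-x}{|z+t|}\le1,
\]
where the last factor is $1$ if $t=\infty$.

\emph{Step 2: $x>t$ and $x\ge1$.}
We have $A^{1/2}u=\psi(A)u+\psi(A)Au$, and the first term has norm at most $\|A^{1/2}u\|/2$. Moreover,
\[
\psi(A)Au=x^{1/2}\psi(A)Ay+\psi(A)\big((A+x)^{1/2}-x^{1/2}\big)Ay .
\]
Hence $\|A^{1/2}u\|\le2(\delta x^{1/2}+1)\|Ay\|$, and so
\[
\|y\|\le x^{-1/2}\|u\|\le\eta\|Ay\| .
\]
If $\eta\le1/2$, it follows that $\|v\|\ge\|Ay\|/2$. Now put $\phi_j(z)=z/(z+\bar\theta_j)$. Since $\omega_j\le1$, we have $|(1-\phi_j(z))(z-\theta)|\le C$, so \eqref{filter} holds again. Also
\[
\Big|\phi(z)\frac{r(z)}{r(-x)}\Big|=\prod_{j=1}^d\Big|\frac{z-\theta_j}{z+\bar\theta_j}\Big|\,\frac{|z|}{|z+t|}\,\frac{x-t}{|x+\theta_j|}\le1 .
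\]

In both steps $|\phi_j|\le C$, so \eqref{filter} gives $\|v-\phi(A)v\|\le C\eta\|v\|$. The bound on $\phi r$ gives $\|\phi(A)v\|\le|r(-x)|\,\|(A+x)^{-1/2}W_k\|$. Thus $(1-C\eta)F(x)\le1$. For $C_1$ large we conclude that, in the ranges of Steps 1 and 2,
\begin{equation}\label{far}
F(x)\le1+\tfrac18\Lambda(\delta+w_1(x))\le2\qquad\text{whenever }w_1(x)\le4/\Lambda .
\end{equation}

\emph{Step 3: the remaining values of $x$.}
For $0<x_1\le x_2$ and any block $W$, \eqref{vN} gives
\begin{equation}\label{mono}
(x_1/x_2)^{1/2}\|(A+x_1)^{-1/2}W\|\le\|(A+x_2)^{-1/2}W\|\le\|(A+x_1)^{-1/2}W\| .
\end{equation}
In the first case let $x_0=16/\Lambda^2\le x<t$. Then
\[
\frac{|r(-x_0)|}{|r(-x)|}\le\prod_j\frac{|x_0+\theta_j|}{|x+\theta_j|}\le\frac{2}{\max(x,1)},
\]
where we kept the factor $j=1$ and bounded the others by $1$. By \eqref{far} and \eqref{mono},
\[
F(x)\le F(x_0)\Big(\frac{x}{x_0}\Big)^{1/2}\frac{2}{\max(x,1)}\le\Lambda w_1(x).
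\]
In the second case let $t<x\le x_0=\Lambda^2/16$. Since $(x-t)/(x_0-t)\le x/x_0$,
\[
\frac{|r(-x_0)|}{|r(-x)|}\le\prod_j\frac{|1+\theta_j/x_0|}{|1+\theta_j/x|}\le2\min(x,1),
\]
where we kept the factor $j=d$. Hence
\[
F(x)\le F(x_0)(x_0/x)^{1/2}\,2\min(x,1)\le\Lambda w_1(x).
\]
Every $x\in[\omega_1,\omega_d]$ other than $t$ is covered by Step 3, so both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $\varepsilon_0=\varepsilon\|B\|\exp(-\Lambda^9)$ and
\[
\Psi_k=\int_1^\kappa\log^+\frac{e_k(x)}{\varepsilon_0}\,\frac{dx}{x}\ge0 .
\]
Since $e_0\le\|B\|$ on $[1,\kappa]$, we have $\Psi_0\le\Lambda(L+\Lambda^9)$. By \eqref{F}, an exceptional cycle increases $\Psi$ by at most $d\ell^2$. We show that a regular cycle decreases it by at least $1$.

Write $\xi=\log\Lambda\ge4$. For every $\omega>0$,
\[
\int_0^\infty\log(1+\Lambda w_\omega(x))\frac{dx}{x}=4\int_0^\infty\log(1+\Lambda e^{-y})\,dy\le2\xi^2+7 .
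\]
The first bound of Lemma~\ref{LF} therefore gives
\begin{equation}\label{loss}
\int_1^\kappa\log^+F(x)\frac{dx}{x}\le\Lambda\delta\log\kappa+2(2\xi^2+7)\le4\xi^2+15 .
\end{equation}

Consider the interval $\mathcal I=[\Lambda^4\omega_1,\Lambda^{10}\omega_1]$, which has measure $6\xi$ with respect to $dx/x$. By Lemma~\ref{Lsep}, it lies in $[\Lambda^4\omega_1,\Lambda^{-4}\omega_d]\subset[1,\kappa]$. The second bound of Lemma~\ref{LF} gives $F\le1/\Lambda$ on $\mathcal I$. Since $\Omega_k(\theta_1)\le\Lambda^3$ and $w_{\omega_1}\ge\Lambda^{-5}$ on $\mathcal I$, the last estimate in \eqref{slit} gives
\[
\int_{\mathcal I}\big(\log M_k-\log|\beta_k(-x)|\big)\frac{dx}{x}\le C\Lambda^8 .
\]
So, outside a subset of $\mathcal I$ of measure at most $1$,
\[
e_k(x)\ge c\kappa^{-1/2}e^{-C\Lambda^8}\rho_k\ge\Lambda\varepsilon_0 .
\]
At these points the integrand of $\Psi$ decreases by at least $\xi$. With \eqref{loss},
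\[
\Psi_{k+1}-\Psi_k\le4\xi^2+15-\xi(6\xi-1)\le-1 .
\]

The number of regular cycles is thus at most $\Psi_0+d\ell^2N_{\rm ex}$. By \eqref{Nex}, for $C_1$ large,
\[
K\le\Psi_0+2d\ell^2N_{\rm ex}\le\Lambda(L+\Lambda^9)+\tfrac12K+L\Lambda^{50}.
\]
Hence $K/L\le6C_1^{50}\big(\log(3\kappa L)+\log(K/L)\big)^{50}$. This implies $K\le C(\tau,d)L\log^{50}(3\kappa L)$.
\end{proof}

\subsection{Extended-rational cycles}

For Hermitian matrices, and for sectorial matrices with longer cycles, a direct argument gives explicit constants. It also allows arbitrary additional poles, and in particular the polynomial steps of \cite{BEJ}.

\begin{theorem}\label{T3}
Let $A$ be $(\tau,\kappa)$-sectorial, let $\Sigma=[-\infty,0]$, and put $J=\lceil\log_{4/3}(5\kappa)\rceil+1$. Suppose that each cycle has $m\ge1$ poles equal to one maximizer of $|\beta_k|$ on $\Sigma$, its other poles being arbitrary points of $\Sigma$. If
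\[
m\ge J\log_2(1+\tau^2),
\]
then, for $0<\varepsilon<1$, we have $\rho_k\le\varepsilon\|B\|$ for some
\[
k\le2J\Big(1+\frac{\log_2(\kappa/\varepsilon)}{m}\Big).
\]
For Hermitian positive definite $A$, the condition holds for every $m\ge1$.
\end{theorem}

\begin{proof}
For finite $x\ge0$ put $\|v\|_x^2=\|v\|_+^2+x\|v\|^2$ and $Y_k=(A+x)^{-1}R_k(-x)$. Then
\begin{equation}\label{equiv}
\kappa^{-1}\|R_k(-x)\|\le\sqrt{1+x}\,\|Y_k\|_x\le\|R_k(-x)\| .
\end{equation}
Let $h=\pi/q$ with $\deg\pi\le d$ and $h(-x)=1$. Then $Y_k-h(A)Y_k\in\K$. By C\'ea's lemma and \eqref{cont}, applied to $A+x$,
\begin{equation}\label{cea}
\|Y_{k+1}\|_x\le\sqrt{1+\tau^2}\,\|h(A)Y_k\|_x .
\end{equation}

Cover $[0,\infty]$ by $J$ cells: the sets $(4/3)^i\le1+x\le(4/3)^{i+1}$ for $0\le i\le J-2$, and $[4\kappa,\infty]$. Let $-t$ be the adaptive pole of a cycle. If $x=t$, then $Y_{k+1}=0$. If $x\ne t$ lies in the same cell as $t$, we claim that $h$ can be chosen with $\|h(A)\|_x\le2^{-m}$.

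In a bounded cell take $h(z)=((t-x)/(z+t))^m$. We have $\|(A+t)^{-1}\|_t\le1/(1+t)$ and $|t-x|\le(1+t)/3$. The operator norms induced by $\|\cdot\|_x$ and $\|\cdot\|_t$ differ by a factor at most $\sqrt{4/3}$. So $\|h(A)\|_x\le\sqrt{4/3}\;3^{-m}$.

In the last cell take
\[
h(z)=\Big(\frac{(x-t)z}{x(z+t)}\Big)^m,
\]
or $h(z)=(-z/x)^m$ if $t=\infty$. Then $\|h(A)\|\le(\kappa|1/t-1/x|)^m\le4^{-m}$, and $\|h(A)\|_x\le\sqrt{5/4}\;4^{-m}$. This proves the claim.

In all other cycles use \eqref{cea} with $h=1$. If $N$ of the first $k$ cycles have $t$ in a given cell, then \eqref{equiv} gives
\[
\|R_k(-x)\|\le\kappa(1+\tau^2)^{k/2}\,2^{-mN}\|B\|
\]
for all $x$ in that cell. The value $x=\infty$ is included by continuity.

Suppose that $\rho_k>\varepsilon\|B\|$ for all $k<K$. Some cell contains at least $K/J$ of the first $K$ values of $t$. Apply the last bound to the latest of these values, just before its cycle, when it maximizes the residual. This gives
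\[
\varepsilon<\kappa\,2^{mK/(2J)}\,2^{-m(K/J-1)},
\]
that is, $K<2J(1+\log_2(\kappa/\varepsilon)/m)$.
\end{proof}

The number of solves with the adaptive poles is at most $2J(m+\log_2(\kappa/\varepsilon))$. For $m=O(\log\kappa)$ this is $O(\log\kappa\,\log(\kappa/\varepsilon))$. In the Hermitian case the theorem applies, with $m=1$, to every restarted extended-rational method with poles in $[-\infty,0]$ whose first pole in each cycle maximizes the residual.

\section{Application to the approximation of matrix functions}

Let $f$ have the representation
\[
f(z)=\int_{\Sigma\setminus\{\infty\}}\frac{d\nu(\sigma)}{z-\sigma}
\]
near $E$, where $\nu$ is a complex measure with
\[
c_f:=\int\frac{d|\nu|(\sigma)}{\dist(\sigma,E)}<\infty .
\]
The restarted approximation of $f(A)B$ is $f_k=\int X_k(\sigma)\,d\nu(\sigma)$. Each cycle adds to it one element of $\K$, whose coefficients are integrals involving only $\beta_k$ and the $d\times d$ compression of $A$. The individual blocks $X_k(\sigma)$ are not needed.

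\begin{corollary}
If $\W(A)\subset E$, then $\|f(A)B-f_k\|\le c_f\rho_k$. Hence Theorems~\ref{T1}--\ref{T3}, each under its own hypotheses, also bound the error in $f(A)B$.
\end{corollary}

\begin{proof}
The error equals $\int(A-\sigma)^{-1}R_k(\sigma)\,d\nu(\sigma)$, and $\|(A-\sigma)^{-1}\|\le1/\dist(\sigma,E)$.
\end{proof}

Any function analytic near $\W(A)$ has such a representation, with $\Sigma$ a contour around $\W(A)$ in its domain of analyticity. Theorem~\ref{T1} then gives geometric convergence for every restart length. The functions $z^{-\alpha}$, $0<\alpha<1$, and $\log z/(z-1)$ have such representations on the negative axis. Starting from $B$, $AB$ and $(A-I)B$ respectively, Theorems~\ref{T2} and~\ref{T3} apply to $A^{-\alpha}B$, $A^{1-\alpha}B$ and $\log(A)B$ for sectorial $A$.

\section{Conclusion}

When all poles maximize the true residual, the restarted rational Galerkin method converges for every matrix whose numerical range is disjoint from the continuum of shifts. For sectorial matrices and shifts on the negative axis, cycles of length two with one repeated pole already give a polylogarithmic dependence on the condition number.

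Some questions remain open. We do not know whether the bound of Theorem~\ref{T3} holds for all sectorial matrices with a fixed restart length, or whether Theorem~\ref{T2} extends to $d=1$ or to rule (M). Cycles with prescribed polynomial steps are covered only under the hypotheses of Theorem~\ref{T3}.

\end{document}
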